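\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ab}{\bar\alpha}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mlin}{m_{\mathrm{lin}}}

\title{Nearly ballistic information spreading\\ in equivariant local score machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast spatial information can spread in the deterministic reverse process of the equivariant local score machine, the exact optimum of score matching for a convolutional model. The setting is a periodic $L\times L$ grid, training pixels in $[-1,1]$, and a patch radius $\Delta$ that is constant in time. For every training set, the mutual information between pixels decays exponentially beyond a distance of order $\Delta^3\,\snr$, where $\snr$ is the signal-to-noise ratio. Our main result is that this ballistic bound is attained up to powers of $\log L$, whenever $L$ is large and both $\Delta$ and $L/\Delta$ exceed a fixed power of $\log L$. The training set that attains it depends on $L$ and $\Delta$ and has quasi-polynomial size. It consists of two constant images and a vanishing fraction of specially designed ones, and with probability tending to one the machine generates exactly one of the two constant images. Locality and symmetry therefore imply neither diffusive growth of correlations nor a final correlation length of order $\Delta$.
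\end{abstract}

\section{Motivation}

A convolutional denoiser sees one patch at a time. Any agreement between distant parts of a generated image must therefore be passed from patch to patch while the noise is removed. How far can it get?

Neogi and Iqbal \cite{NI} proposed an answer from effective field theory (EFT). They argue that locality and symmetry reduce the early reverse process to a heat equation, with the noise schedule $\ab$ as its time. Correlations then extend over a distance $\sqrt{D\ab}$, and the data enter only through $D$. For a training set of two constant images they find $D\sim\Delta^4$ and a final correlation length of order $\Delta$, and they expect the latter for general data. Behind this lies a basic question: which law of information spreading holds for \emph{all} training sets?

We answer this question, up to logarithms, for the optimally trained model. The greatest possible range is $\Delta^3\,\snr$, whereas diffusion would give $\Delta^2\sqrt{\snr}$. The upper bound is a short light-cone argument. The work lies in attaining it, because we are not free to choose the dynamics. The drift must be a Bayesian posterior mean, every shift of every training patch takes part in that mean, and the process starts from pure noise.

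The training set we construct differs from the two-image example by a vanishing fraction of its images. It has the same symmetries and asymptotically the same EFT couplings. Yet it orders the whole grid almost as early as any training set can. The construction is a worst case, and we make no claim about natural images or imperfectly trained networks.

\subsection{Previous work}

\textbf{Local score models.} The equivariant local score (ELS) machine and the two-image example are due to Kamb and Ganguli \cite{KG}, who explain patch mosaics and spatial inconsistencies as effects of locality. Ambrogioni \cite{Am} analyses the linear instability of that example. Hu et al.\ \cite{Hu} relate the success of local denoisers to conditional mutual information, and \cite{Zh,Liu} connect their failure to symmetry breaking. Those results concern whether a local model can follow the true reverse process. Our machine leaves that process and still ends at the data distribution, up to $o(1)$ in total variation.

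\textbf{Light cones.} Our upper bound follows the method of Lieb and Robinson \cite{LR}, whose classical form is in \cite{MPPT}. We pass from a coupling to mutual information by an argument of HWI type \cite{OV}. Limits on local discrete diffusion samplers appear in \cite{PS,FR}. We know of no earlier example in which an optimally trained local model spreads information faster than diffusion. One stage of our construction moves noise out of the modes that carry the signal, in the spirit of algorithmic cooling \cite{SV}. We also prove and use an anti-concentration estimate for Gaussian maxima of a known kind \cite{CCK,BFS}.

\section{Theory}

\subsection{The equivariant local score machine}

An image is a function on the torus $(\mathbb Z/L\mathbb Z)^2$. A training set is a finite multiset of images with values in $[-1,1]$. Let $\Omega$ be the square of radius $\Delta<L/2$ about the origin, with $N=(2\Delta+1)^2$ pixels. Each training image $\Phi$ and each \emph{shift} $j$ in the torus give a patch $\varphi(y)=\Phi(j+y)$, $y\in\Omega$.

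The \emph{posterior} at a site $x$ gives each patch a probability proportional to
\[
\exp\Big(-\frac1{2(1-\ab)}\sum_{y\in\Omega}\big(\phi(x+y)-\sqrt{\ab}\,\varphi(y)\big)^2\Big).
\]
Let $m(x)$ be the posterior mean of $\varphi(0)$. The ELS score \cite{KG} is $\pi=(\sqrt{\ab}\,m-\phi)/(1-\ab)$. The reverse process is the standard probability flow \cite{Song},
\[
\partial_{\ab}\phi=\frac{\phi+\pi}{2\ab},
\]
started at $\ab=0$ from independent standard Gaussians. We write $\snr=\ab/(1-\ab)$.

It is convenient to measure everything in units of one patch. Put
\[
|y|=\frac{\max(|y_1|,|y_2|)}{\Delta},\qquad \int h=\frac1N\sum_y h(y),\qquad (h*W)(x)=\int h(y)\,W(x+y).
\]
Let $B_\rho=\{|y|\le\rho\}$, with area $|B_\rho|=\int\one_{B_\rho}$. The norms $\|h\|^2=\int h^2$ and $\|h\|_1=\int|h|$ use the same normalisation, and $\overline W=\one_\Omega*W$ is the patch average. In the variables $\sigma=\sqrt{N\,\snr}$ and $W=\sqrt{N/(1-\ab)}\,\phi$, the reverse process becomes
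\begin{equation}\label{eq:flow}
\partial_\sigma W=m,\qquad \text{posterior}\propto e^{E_x(\varphi)},\qquad E_x(\varphi)=\sigma\,(\varphi*W)(x)-\tfrac12\sigma^2\|\varphi\|^2 .
\end{equation}
The initial noise $W_0$ satisfies $(h*W_0)(x)\sim\mathcal N(0,\|h\|^2)$. We write $U=W-W_0$, and note that $\phi=\sqrt{\ab}\,W/\sigma$.

\subsection{A speed limit for mutual information}

\begin{theorem}\label{thm:upper}
For every training set, every $\ab<1$, and any sets of pixels $\Lambda,\Lambda'$ that are $d>0$ pixels apart in the maximum norm,
\[
I(\phi_\Lambda;\phi_{\Lambda'})\le(\#\Lambda+\#\Lambda')\exp\Big(1+3N\,\snr-\frac d{2\Delta}\Big).
\]
\end{theorem}

\begin{proof}
Derivatives of $m(x)$ are posterior cumulants, and they involve only the pixels in $x+\Omega$. First derivatives in $W$ are at most $\sigma/N$ in absolute value, and second derivatives at most $2\sigma^2/N^2$. Iterating the first bound shows that two solutions obey
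\begin{equation}\label{eq:LR}
|W-W'|\le\sum_{i\ge0}\frac{(\sigma^2/2)^i}{i!}\,(\one_\Omega*)^i\,|W_0-W_0'|,
\qquad\text{where}\quad \sum_{i>n}\frac{(\sigma^2/2)^i}{i!}\le e^{e\sigma^2/2-n}.
\end{equation}
Take $n=\lceil d/2\Delta\rceil-1$ and $k=\#\Lambda+\#\Lambda'$, and let $Y=(W_\Lambda,W_{\Lambda'})$. Define $\tilde Y$ by computing each of the two blocks with the noise more than $n\Delta$ pixels from it set to zero. The blocks of $\tilde Y$ are independent, and \eqref{eq:LR} gives
\[
\mathcal W^2:=\mathbb E\sum_i(Y_i-\tilde Y_i)^2\le kN e^{e\sigma^2-2n}.
\]

Let $S$ be the gradient of the log-density of $W$, evaluated along the trajectory. The continuity equation gives
\[
\partial_\sigma S_y=-\sum_x S_x\,\partial_y m(x)-\sum_x\partial_y\partial_x m(x),
\]
where $\partial_y=\partial/\partial W(y)$. By Gr\"onwall's inequality,
\[
(\mathbb E S_y^2)^{1/2}\le e^{\sigma^2/2}\Big(N^{-1/2}+\frac{2\sigma^3}{3N}\Big)\le N^{-1/2}e^{3\sigma^2/2}.
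\]
The score of a marginal is a conditional expectation of the full score. Hence the Fisher information of $Y$ is $\mathcal J\le kN^{-1}e^{3\sigma^2}$.

Now add independent Gaussian noise of variance $\delta$ to each coordinate. This does not lower the entropy of either block. By de Bruijn's identity it raises the joint entropy by at most $\delta\mathcal J/2$. The mutual information of the noisy $Y$ is at most its relative entropy to the noisy $\tilde Y$, because the latter has a product law. By convexity that relative entropy is at most $\mathcal W^2/2\delta$. Thus
\[
I\le\inf_{\delta>0}\Big(\frac{\delta\mathcal J}2+\frac{\mathcal W^2}{2\delta}\Big)=\mathcal W\sqrt{\mathcal J}\le ke^{3\sigma^2-n}.\qedhere
\]
\end{proof}

\subsection{The speed limit is attained}

\begin{theorem}\label{thm:main}
There are absolute constants $a,C_0>0$ such that, for all sufficiently large $L$ and all integers $\Delta$ with $(\log L)^{C_0}\le\Delta\le L(\log L)^{-C_0}$, there is a training set with the following properties.
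\begin{enumerate}
\item It is invariant under a change of sign and under the symmetries of the square. It has at most $L$ distinct images, and at most $\exp((\log L)^{C_0})$ counted with multiplicity. All but a fraction $\exp(-(\log L)^4)$ of them are the two constant images $\pm a$.
\item There is a fair random sign $\varsigma$, determined by the initial noise, such that with probability at least $1-1/\log L$,
\[
\overline\phi(x)=(1+o(1))\,\varsigma a\sqrt{\ab}\qquad\text{for all $x$ and all }\ \snr\ge(\log L)^{C_0}\frac{L}{\Delta^3}.
\]
On the same event, $\phi$ converges to the constant image $\varsigma a$ as $\ab\to1$.
\end{enumerate}
Here $o(1)$ tends to zero as $L\to\infty$, uniformly in $\Delta$, $x$ and $\snr$.
\end{theorem}

The proof gives $a=10^{-7}$ and $C_0=2000$; we have not optimised them. Multiplying the data by $1/a$ only rescales $\snr$ by a constant. One may therefore take the two images to be the $\pm1$ grids of \cite{KG,NI}, with the added images bounded by an absolute constant.

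\begin{corollary}\label{cor}
Let $\snr_*$ be the infimum, over all training sets, of the signal-to-noise ratios at which two patches with centres $\lfloor L/2\rfloor$ pixels apart share at least half a nat. In the range of Theorem~\ref{thm:main}, and for an absolute constant $c>0$,
\[
\boxed{\;c\,\frac L{\Delta^3}\;\le\;\snr_*\;\le\;(\log L)^{C_0}\frac L{\Delta^3}\;}
\]
For the training set and the times in Theorem~\ref{thm:main}, any two patch averages have correlation coefficient $1-o(1)$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:upper}, since $L/\Delta\gg\log N$. In Theorem~\ref{thm:main} the signs of two patch averages are fair and agree with probability $1-o(1)$, so they share $\log2-o(1)$ nats. Finally $|\overline\phi|/\sqrt{\ab}\le1+|\overline W_0|/\sigma$ has bounded fourth moment. Hence $\overline\phi(x)/\sqrt{\ab}-\varsigma a\to0$ in mean square.
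\end{proof}

Two choices of $\Delta$ show what this means.

Take $\Delta\approx L^{2/5}$. The grid is then ordered at $\ab=L^{-1/5+o(1)}$, close to the pure noise endpoint. Each EFT coupling is a polynomial in the patch moments, and these differ from the moments of the two-image set by less than any power of $1/L$. In particular $D=O(\Delta^4)$. The heat equation would give a correlation length of at most $L^{7/10+o(1)}$, but the correlation at distance $L/2$ tends to one. This does not conflict with the experiments of \cite{NI}, or with linearising while $N\,\snr$ is small. It shows that small $\ab$, locality and symmetry do not suffice for the diffusive law.

Take instead $\Delta\approx(\log L)^{C_0}$. A machine with a polylogarithmic receptive field then reproduces its training distribution, up to $o(1)$ in total variation, on the whole grid.

\subsection{The mechanism}

This subsection is heuristic and is not used in the proof. Write $s=\sigma^2$. The outputs of neighbouring pixels change the exponent $E_x$ at a rate of order one in $s$. The initial noise makes $E_x$ fluctuate by $\sqrt s$. A site that is not to be set off by noise therefore needs time $\sqrt s$ to receive a signal, and the signal crosses $\sqrt s$ patches in time $s$. This is the diffusive law. To do better, the machine has to remove its own noise first. Ours works in four stages.
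\begin{enumerate}
\item \emph{Erasure.} The constant images create domains. Their walls resemble neither image, so rare patches can win there. These patches spread and erase the domains.
\item \emph{Cooling.} A line of patches applies negative feedback to the long wavelengths. The flow cannot contract volume, since $\partial m(x)/\partial W(x)\ge0$. It compensates by slightly amplifying the short wavelengths.
\item \emph{Propagation.} The largest remaining short-wavelength fluctuation starts a front of its own sign. The front crosses each cooled patch in polylogarithmic time, and it covers the grid before the other sign can start.
\item \emph{Snapping.} The ordered field is carried to one of the constant images.
\end{enumerate}

\section{Two samples and a few rare images}

This section proves Theorem~\ref{thm:main}. Set
\[
\ell=\log L,\quad H=\ell^{100},\quad \omega=H^{-2},\quad \Sigma=H^4\sqrt{L/\Delta},\quad a=10^{-7},\quad r=10^{-5}.
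\]
We assume $H^{20}\le\Delta\le L/H^{20}$, so that $H^{14}\le\Sigma\le\sqrt L$. Every square whose area we use has $|B_\rho|=(1+o(1))\rho^2$. Constants $c,C$ and those in $O(\cdot)$ are absolute. A quantity is \emph{negligible}, written $\nu$, if it is $O(e^{-c\ell^2})$. It stays negligible when multiplied by a fixed power of $L$.

\subsection{The training set}

A \emph{motif} is a linear combination of indicators of lattice squares contained in $\Omega$, whose coefficients have absolute values summing to at most $1/100$. A motif $h$ defines two images. Both equal $h$ on $\Omega$. Outside $\Omega$, in the \emph{frame}, one equals $+1$ and the other $-1$. Their patch with shift $j=0$ is $h$ itself, the \emph{centred patch}. The \emph{weight} of $h$ is the multiplicity of each of these images relative to that of each constant image $\pm a$.

Let $k_\rho$ be the convolution of $\one_{B_\rho}/|B_\rho|$ with itself. Define
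\begin{gather*}
\psi=k_{\ell^{-4}}-\ell^{-9}k_{\ell^{-10}},\qquad \Gamma=-\frac{\psi(0)}{\|\psi\|^2},\qquad T_\tau=\exp(-\Gamma\tau\,\psi\,*),\\
G=e^{-\ell^2}\sum_{0\le i\le5\ell^2}\frac{\ell^{2i}}{i!}\,(k_{\ell^{-4}}*)^i,\qquad \chi=\one_{B_{H^{-5}}}/\|\one_{B_{H^{-5}}}\|.
\end{gather*}
Then $\|\psi\|\asymp\ell^4$, $\|\psi\|_1\le2$, $\|\psi\|_\infty\le2\ell^{11}$ and $\Gamma\asymp\ell^3$. The Lipschitz constant of $\psi$ is $O(\ell^{21})$. The operator $G$ is a mixture of translations by at most $10\ell^{-2}$, with total mass $1-\nu$.

With $\eta_1=\ell^{-1}$, $\eta_2=\ell^{-14}$ and $\epsilon=H^8/\Sigma$, put
\begin{align*}
e_i&=(1-\eta_i)\,a\,\one_{\Omega\setminus B_{\eta_i}},& e_i'&=e_i+a\one_{B_{\eta_i}},& f&=\tfrac a2\,G(\one_{B_{1/2}}+\one_{B_{1/10}}),\\
\beta&=c_\beta\,G\one_{B_{2r}\setminus B_r},& g&=c_g f+\epsilon\chi .
\end{align*}
The positive numbers $c_\beta,c_g$ are fixed by $\|\beta\|=\|g\|=\|f\|$. Computing areas gives
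\begin{equation}\label{eq:norms}
\textstyle\int f=(0.13+o(1))a,\qquad\|f\|^2=(0.07+o(1))a^2,\qquad c_\beta\le\frac a{6r},\qquad\|\beta\|_1\le\frac{ar}2 .
\end{equation}
Also $c_g=1-o(1)$ and $\epsilon\|\chi\|_\infty\le2/H$. The function $\beta$ vanishes on $B_{r/2}$, which contains the support of $\psi$.

Let $\kappa=\frac12(\|e_1\|^2-\|f\|^2)\asymp1$ and $w=e^{-\kappa H^6}$. The training set consists of the constant images $\pm a$ and the following motifs.
\[
\begin{array}{lll}
\text{name}&\text{motifs}&\text{weight of each}\\ \hline
\text{erasers}&\pm e_i\quad(i=1,2)&\exp(-\ell^4/\eta_i)\\
\text{restorers}&\pm e_i'\quad(i=1,2)&w\\
\text{coolers}&\pm\beta+\theta\psi,\quad\theta\in L^{-1}\mathbb Z,\ |\theta|\le1/H\quad&w\\
\text{fronts}&\pm f&we^{-H^5}\\
\text{seeds}&\pm g&we^{-H^8}
\end{array}
\]
We round each weight down to a power of two, so that multiplicities can be taken to be integers. Part 1 of Theorem~\ref{thm:main} is now immediate. Coolers, fronts and seeds are called \emph{inner}. Erasers, restorers and the constant patches are called \emph{outer}. Among outer patches, $\pm e_1$ have the smallest norm.

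Two preliminary lemmas are proved in the appendix. The first describes the semigroup $T_\tau$. Operator norms refer to the supremum norm.

\begin{lemma}\label{lem:T}
(a) $\|T_\tau\|\le\ell^{11}$ for $0\le\tau\le\ell$. (b) $T_1f$ and $T_1\beta$ are negligible. (c) For $0\le\tau\le6\omega$ we have $\|T_\tau\|\le1+o(1)$ and, up to negligible errors,
\[
T_\tau f\ge\tfrac a3\one_{B_{0.4}},\qquad T_\tau g\ge0,\qquad|T_\tau\beta|\le\tfrac ar\one_{B_{3r}},\qquad|T_\tau\psi|\le3\ell^{11}\one_{B_r}.
\]
\end{lemma}

The second collects what we need from the noise. Let $X=\chi*W_0$ and $X_\pm=\max_x(\pm X(x))$.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/\ell$ the following hold.
\begin{enumerate}
\item[(N1)] $\|h*W_0\|_\infty\le\ell\|h\|$ whenever $h$ is a training patch, a translate of $\psi$, $\chi$ or $\one_{\{0\}}$, or a difference of two such functions.
\item[(N2)] At $\sigma=\ell^5$, every site is within distance $4\ell^{13}$ of a site where $|\overline U|\le a\sigma/10$.
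\item[(N3)] $\max(X_+,X_-)\ge1$ and $|X_+-X_-|\ge\ell^{-2}$.
\end{enumerate}
\end{lemma}

Let $\varsigma$ be the sign of $X_+-X_-$. The flow is odd, so we may assume $\varsigma=+1$. From here on we work on the event of Lemma~\ref{lem:noise}, and the argument is deterministic.

\subsection{Frames select the centred patch}

The \emph{log-weight} of a patch at $x$ is $E_x(\varphi)$ plus the logarithm of the weight of its image. One patch \emph{beats} another by $M$ if its log-weight is larger by at least $M$. When we compare motifs, we mean their centred patches. Since $\|U\|_\infty\le\sigma$, comparison with a constant image shows that a motif of weight $w_0$ has
\begin{equation}\label{eq:crude}
\text{total posterior mass}\le2w_0\,e^{2\sigma\ell+3\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:frame}
At all times and sites, a patch $\varphi$ of the motif $h$ with shift $j$ satisfies
\[
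E_x(\varphi)\le E_x(h)+2\ell^2-\tfrac19\sigma^2\min(|j|,1).
\]
Consequently, for $J\le1$, the motif patches with $|j|>J$ have total mass at most $L^2e^{2\ell^2-\sigma^2J/9}$. A motif that is beaten by $M$ has total mass at most $2L^2e^{2\ell^2-M}$. These masses are negligible if $\sigma^2J\ge\ell^3$ and $M\ge\ell^3$, respectively.
\end{lemma}

\begin{proof}
Suppose first that $\|U\|_\infty\le\sigma/50$. Let $A$ be the area of the frame inside the patch, so that $A\ge\frac13\min(|j|,1)$. Shifting a square contained in $\Omega$ by $j$ changes its indicator by at most $2A$ in $\|\cdot\|_1$. Therefore
\[
\|\varphi-h\|_1\le1.02A,\qquad\|\varphi-h\|\le1.02\sqrt A,\qquad\|\varphi\|^2-\|h\|^2\ge(1-10^{-4})A .
\]
By (N1),
\[
E_x(\varphi)-E_x(h)\le1.02\,\ell\sigma\sqrt A-0.47\sigma^2A\le2\ell^2-\tfrac13\sigma^2A .
\]
It remains to remove the supposition. A patch has $|\varphi(0)|>1/100$ only if $|j|>1$. Such patches have negligible mass, by \eqref{eq:crude} when $\sigma^2\le\ell^3$ and by the inequality just proved afterwards. Hence $|m|\le1/100+\nu$, and the supposition holds for all times by continuity.
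\end{proof}

In particular, \emph{the erasers contribute negligibly to $m$ at all times}. Their mass is negligible for $\sigma^2\le\ell^3/\eta_i$ by \eqref{eq:crude}. Afterwards only shifts $|j|\le\eta_i$ matter, and these have $\varphi(0)=0$.

\subsection{Erasing the domains}

\begin{lemma}\label{lem:erase}
At $\sigma=H$ we have $\|U\|_\infty\le\ell^{31}$.
\end{lemma}

\begin{proof}
For $\sigma\le H$, all motifs other than the erasers are negligible by \eqref{eq:crude}. So $|m|\le a+\nu$ and $|U|\le a\sigma+\nu$, and $m$ is negligible wherever both constant patches are.

Fix $i$, and write $\eta=\eta_i$ and $\gamma=a\one_\Omega-e_i$. Then $\gamma\ge\eta a$ on $\Omega$, and $\|\gamma\|^2\le3\eta^2a^2$. From \eqref{eq:flow},
\[
E_x(\pm a)-E_x(\pm e_i)=\pm\sigma\,\gamma*W_0-\sigma\,\gamma*(a\sigma\mp U)+\tfrac12\sigma^2\|\gamma\|^2 .
\]
If $|\overline U(x)|\le(1-2\eta)a\sigma$, this is at most $\sigma\ell-\frac12\eta^2a^2\sigma^2+\nu$. For $\sigma\ge\ell^3/\eta^2$ that is at most $-c\ell^6/\eta^2$, which outweighs the rarity of the eraser. Thus
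\begin{equation}\label{eq:erase}
\sigma\ge\ell^3/\eta^2\ \text{ and }\ |\overline U(x)|\le(1-2\eta)a\sigma\quad\Longrightarrow\quad\text{both constant patches are negligible at $x$.}
\end{equation}

Call $x$ \emph{$\eta$-marked} if $\int_{x+B_{0.1}}(a\sigma-|U|)\ge3\eta a\sigma$. Suppose this holds at a time $\sigma\ge\ell^3/\eta^2$. Then \eqref{eq:erase} applies, with room to spare, throughout $x+B_{0.9}$. So for each $x'\in x+B_{0.8}$ the corresponding integral, which is at least $-\nu$, grows at rate at least $a/200$. This exceeds $3\eta a$. Hence $x$ stays marked up to time $H$, and each $x'$ is marked by time $(1+10^3\eta)\sigma$.

Take a site $x$ given by (N2) at $\sigma_0=\ell^5$. At that time $|\overline U|\le0.3a\sigma_0+\nu$ on $x+B_{0.1}$. So $|\overline U|\le0.7a\sigma$ there for $\sigma_0\le\sigma\le2\sigma_0$. By \eqref{eq:erase} with $\eta_1$, $m$ is negligible on this square during this interval. It follows that $x$ is $\eta_1$-marked from time $2\sigma_0$ on.

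At time $\ell^{31}=\ell^3/\eta_2^2$, every site is therefore within distance $4\ell^{13}$ of an $\eta_2$-marked site. All sites are $\eta_2$-marked by time $\ell^{31}(1+10^3\eta_2)^{6\ell^{13}}\le2\ell^{31}$. From then until time $H$, $m$ is negligible everywhere, so $\|U\|_\infty\le2a\ell^{31}+\nu$.
\end{proof}

\subsection{Transition between regimes}

The coolers take over near $\sigma=H^3$. By (N1), every centred or constant patch $h$ satisfies
\begin{equation}\label{eq:energy}
E_x(h)=-\tfrac12\sigma^2\|h\|^2+O\big(\sigma(\ell+\|U\|_\infty)\big).
\end{equation}

\begin{lemma}\label{lem:trans}
At $\sigma_1=H^3+\ell H$ we have $\|U\|_\infty\le\ell^{32}$.
\end{lemma}

\begin{proof}
Consider $H\le\sigma\le\sigma_1$, for as long as $\|U\|_\infty\le\sqrt H$. The computation leading to \eqref{eq:erase} still applies, so the constant patches are negligible. By \eqref{eq:energy}, the cooler $\beta$ beats the restorers by $c\sigma^2$, and the fronts and seeds by $H^5/2$. So only the coolers contribute to $m$.

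For $\sigma\le H^3-\ell H$, the eraser $e_1$ beats every cooler by $\kappa(H^6-\sigma^2)-O(H^4)\ge H^4$, and $m$ is negligible. In the remaining interval, of length $2\ell H$, only shifts $|j|\le r/2$ matter. There $|m|\le\|\psi\|_\infty/H+\nu$. Hence $\|U\|_\infty\le\ell^{31}+4\ell^{12}+\nu$, and the bound $\sqrt H$ is never reached.
\end{proof}

\subsection{Cooling regime}

The seed will act near the time $\sigma_*=\Sigma/X_+$, which lies in $[\Sigma/\ell,\Sigma]$. Put
\[
\sigma_-=(1-\omega)\sigma_*,\qquad\sigma_+=(1+4\omega)\sigma_*,\qquad\mlin=-\frac\Gamma\sigma\,\psi*W .
\]
We separate the effect of the front from the rest of the field. For $\sigma\ge\sigma_-$, consider the patches of $+f$ and $+g$ with $|j|\le r/2$. Let $p(x)$ be their posterior mass. Let $q(x)$ be the sum over them of the posterior probability times $\varphi(0)-\mlin(x)$. For $\sigma<\sigma_-$ put $p=q=0$. Define
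\[
P(\sigma)=\int_{\sigma_1}^{\sigma}T_{\log(\sigma/\sigma')}\,q(\sigma')\,d\sigma',\qquad V=W-P .
\]

\begin{lemma}\label{lem:cool}
For $\sigma_1\le\sigma\le\sigma_+$,
\begin{equation}\label{eq:boot}
\|V-W_0\|_\infty\le H,\qquad\sigma\|f*V\|_\infty+\sigma\|\beta*V\|_\infty\le H^4 .
\end{equation}
Moreover $q=(a+o(1))p$, and only the coolers, $+f$ and $+g$ can have non-negligible mass. After subtracting $\log w-\frac12\sigma^2\|f\|^2$, the log-weights of the inner motifs are
\begin{equation}\label{eq:lw}
\begin{aligned}
\pm f:&\quad-H^5\pm\sigma\,f*P+O(H^4),\\
\pm g:&\quad-H^8\pm H^8\frac{\sigma}{\sigma_*}\frac{X}{X_+}\pm\sigma\,g*P+O(H^4),\\
\text{coolers}:&\quad\text{at most }\ \sigma|\beta*P|+(\psi*P)^2+O(H^4).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Both inequalities in \eqref{eq:boot} are strict at $\sigma_1$. We assume that they hold up to some time, deduce the other claims, and show that they remain strict.

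\emph{Step 1: which motifs matter.} We have $\|U\|_\infty\le H$ before $\sigma_-$. Since $|m|\le1$, we have $\|U\|_\infty\le H+5\omega\sigma_*$ afterwards. In both cases \eqref{eq:energy} shows that $\beta$ beats every outer patch by
\[
\kappa(\sigma^2-H^6)-O\big(\sigma(\ell+\|U\|_\infty)\big)\ge H^4 .
\]
In both cases we also have
\begin{equation}\label{eq:small}
\ell+\|U\|_\infty\le7\omega\sigma .
\end{equation}
Hence $\mlin=o(1)$. As $f$ and $g$ equal $a+o(1)$ on $B_{r/2}$, we get $q=(a+o(1))p\ge0$. Lemma~\ref{lem:T}(c) then gives $f*P\ge-\nu$ and $g*P\ge-\nu$.

The first two lines of \eqref{eq:lw} follow from \eqref{eq:boot}, together with $\sigma\epsilon\|\chi\|_1H=O(H^4)$. For the third, use $\int\beta\psi=0$, maximise over $\theta$, and note that $\psi*V=O(H)$.

One of the coolers $\pm\beta$ has reduced log-weight at least $-1$. It beats $-f$ by $H^5/2$. It does the same for $-g$, because $-X/X_+\le1-\ell^{-3}$ by (N1) and (N3), while $\sigma/\sigma_*\le1+4\omega$. Before $\sigma_-$ we have $P=0$, and it also beats $+f$ and $+g$ by $H^5/2$.

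\emph{Step 2: the coolers act linearly.} By Lemma~\ref{lem:frame} only shifts $|j|\le\ell^3/\sigma^2$ matter. Fix such a shift, the sign of the frame and the sign of $\beta$. The support of $\psi$ lies inside the patch and meets neither the frame nor the support of $\beta$. So the conditional law of $\theta$ is a Gaussian restricted to $L^{-1}\mathbb Z\cap[-1/H,1/H]$. This Gaussian has standard deviation $1/(\sigma\|\psi\|)\in[L^{-2/3},H^{-3}]$ and centre $\hat\theta(x-j)$, where
\[
\hat\theta=\frac{\psi*W}{\sigma\|\psi\|^2}=O(H^{-2})
\]
by \eqref{eq:small}. The truncation therefore has negligible effect on the mean. By Poisson summation, so does the restriction to the lattice. The conditional mean of $\varphi(0)$ is thus $\psi(j)\hat\theta(x-j)+\nu$.

Now $\mlin(x)=\psi(0)\hat\theta(x)$. By the Lipschitz bound on $\psi$, (N1) and \eqref{eq:small}, the two differ by $O(\ell^{24}\omega|j|)+\nu=o(\sigma^{-2})$. With Step 1 this gives $m=\mlin+q+\mathcal E$, where $|\mathcal E|\le\sigma^{-2}$. Equivalently,
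\begin{equation}\label{eq:V}
\partial_\sigma V=-\frac\Gamma\sigma\,\psi*V+\mathcal E .
\end{equation}

\emph{Step 3: closing the estimate.} The field $V-W_0$ solves \eqref{eq:V} with the extra source $-\Gamma\psi*W_0/\sigma=O(\ell^8/\sigma)$. Since $\log\sigma_+\le\ell$, Duhamel's formula and Lemmas~\ref{lem:T}(a) and \ref{lem:trans} give
\[
\|V-W_0\|_\infty\le\ell^{11}\big(\ell^{32}+O(\ell^9)\big)\le\ell^{44}.
\]
This makes the first inequality in \eqref{eq:boot} strict, and also the second when $\sigma\le e\sigma_1$. For larger $\sigma$,
\[
V(\sigma)=T_1V(\sigma/e)+O(\ell^{11}/\sigma),\qquad\|V(\sigma/e)\|_\infty\le L^2 .
\]
By Lemma~\ref{lem:T}(b), the left side of the second inequality is then $O(\ell^{11})$.
\end{proof}

\subsection{Ballistic regime}

\begin{lemma}\label{lem:front}
At $\sigma=\sigma_+$ we have $\|U\|_\infty\le6a\omega\sigma_*$, and $f*U\ge a^2\omega\sigma_*/700$ at every site.
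\end{lemma}

\begin{proof}
Let $Q=\int_{\sigma_-}^\sigma q\,d\sigma'$ and $\mu=\one_{B_{0.2}}*Q$. Both are nonnegative and nondecreasing in time. Lemma~\ref{lem:T}(c) gives $\|P\|_\infty\le(5+o(1))a\omega\sigma_*$. Up to negligible errors, it also gives
\begin{equation}\label{eq:mass}
f*P\ge\tfrac a3\,\mu(x),\qquad|\beta*P|\le\tfrac ar\,\one_{B_{3r}}*Q,\qquad(\psi*P)^2\le3\ell^{11}\omega\sigma\,\mu(x)\qquad\text{on }x+B_{0.1}.
\end{equation}
For the last bound we multiplied $|\psi*P|\le3\ell^{11}\mu(x)$ by $|\psi*P|\le\omega\sigma$. Call $x$ \emph{lit} if $a\sigma_*\mu(x)\ge100H^5$. A lit site stays lit.

\emph{Some site is lit by time $(1+2\omega)\sigma_*$.} Suppose not. Until then the coolers have reduced log-weight at most $O(H^5)$ everywhere, by \eqref{eq:lw} and \eqref{eq:mass}. Let $x$ be a maximiser of $X$. By (N1),
\[
X\ge X_+-O(\ell H^{-5/2})\ge(1-\omega/10)X_+\qquad\text{on }x+B_{H^{-10}} .
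\]
From time $(1+\omega)\sigma_*$ on, the seed $+g$ has reduced log-weight at least $H^6/2$ on this square, so $q\ge a/2$ there. At time $(1+2\omega)\sigma_*$ we obtain
\[
a\sigma_*\mu(x)\ge cH^{-22}\sigma_*^2\ge cH^6/\ell^2 .
\]
So $x$ is lit, which is a contradiction.

\emph{A lit site lights its neighbours.} Let $x$ be lit. By \eqref{eq:mass},
\[
\int_{x+B_{0.1}}|\beta*P|\le10ar\,\mu(x).
\]
By Markov's inequality, $|\beta*P|\le a\mu(x)/6$ on all of $x+B_{0.1}$ except a set of area at most $60r$. The rest has area at least $0.008$. There, \eqref{eq:lw} and \eqref{eq:mass} show that $+f$ beats every cooler by
\[
\big(\tfrac16-o(1)\big)a\sigma\mu(x)-H^5-O(H^4)\ge H^5,
\]
so $q=a+o(1)$. Consequently
\begin{equation}\label{eq:rate}
\partial_\sigma\mu(x')\ge a/200\qquad\text{for every }x'\in x+B_{0.1}.
\end{equation}
Each such $x'$ is lit after a further time $O(H^5/\sigma_*)$.

At most $6L/\Delta$ steps cover the torus. They take time
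\[
O\Big(\frac{H^5L}{\Delta\sigma_*}\Big)=O\Big(\frac{\Sigma^2}{H^3\sigma_*}\Big)=O\Big(\frac{\ell^2\sigma_*}{H^3}\Big)\le\omega\sigma_* .
\]
So every site is lit by time $(1+3\omega)\sigma_*$. By \eqref{eq:rate}, $\mu\ge a\omega\sigma_*/200$ everywhere at time $\sigma_+$. The lemma follows from \eqref{eq:mass} and $\|U-P\|_\infty\le H=o(\omega\sigma_*)$.
\end{proof}

\subsection{Snapping regime}

We claim that $m=a+o(1)$ at every site for all $\sigma\ge\sigma_+$. By continuity it suffices to prove this at a time $\sigma$ under the assumption that $|m-a|\le10^{-4}a$ on $[\sigma_+,\sigma)$.

\emph{Inner motifs.} Put $b=\sigma-\sigma_++\omega\sigma_*$, so that $b\ge\omega\sigma/2\ge H^{11}$. Lemma~\ref{lem:front} and the assumption give $\|U\|_\infty\le6ab$ and $f*U\ge a^2b/700$. By \eqref{eq:norms}, every inner motif $h$ other than $+f$ and $+g$ has $h*U\le10^{-4}a^2b$. It also has $\|h\|\ge\|f\|$. So $+f$ beats it by
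\[
c\sigma b-O(\sigma\ell+H^5)\ge c'\omega\sigma^2 .
\]

\emph{Outer patches.} Put $v=1-\sigma_+/\sigma$. Then $|U/\sigma-av|\le2\cdot10^{-4}a$. Up to an error of $10^{-3}$, the log-weights divided by $a^2\sigma^2$ are
\[
0.13v-0.035\quad\text{for $+f$ and $+g$},\qquad\pm v-\tfrac12\quad\text{for outer patches of sign $\pm$}.
\]
So $+f$ always beats the negative outer patches by $c\sigma^2$. It does the same for $+e_i$ when $v\le0.52$. When $v\ge0.52$, the restorer $e_i'$ beats $e_i$ by
\[
\sigma a\,\one_{B_{\eta_i}}*W-\tfrac12\sigma^2a^2|B_{\eta_i}|-O(H^6)\ge c\,\eta_i^2\sigma^2\ge\omega\sigma^2 .
\]

By Lemma~\ref{lem:frame}, all but $e^{-c\omega\sigma^2}$ of the posterior therefore lies on the constant patch $+a$ and on the patches of $+f,+g,+e_1',+e_2'$ with $|j|\le\eta_2$. Each of these has $\varphi(0)=a+o(1)$. This proves the claim.

If $\snr\ge H^{20}L/\Delta^3$, then $\sigma\ge\ell\sigma_+$. So $U/\sigma=a+o(1)$ at every site, while $|\overline W_0|\le\ell$. This gives $\overline\phi=(1+o(1))a\sqrt{\ab}$.

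Finally, once $v\ge0.9$, the constant patch beats $+f$ and $+g$ by $c\sigma^2$. The remaining patches in the list have $\varphi(0)=a$ exactly. Hence $m\to a$ as $\sigma\to\infty$ with $L$ fixed, and $\phi=\sqrt{\ab}\,W/\sigma\to a$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}

For the deterministic ELS machine with bounded data, and for $\Delta$ and $L/\Delta$ above a fixed power of $\log L$, the earliest signal-to-noise ratio at which information can cross the grid is $L/\Delta^3$ up to logarithmic factors. A training set whose couplings at the noise endpoint are almost those of the two-image example reaches this limit. A derivation of diffusive spreading must therefore use some property of the data beyond locality, symmetry and approximate values of those couplings. Our construction suggests where to look: it depends on what the score does at states far from every training patch.

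Several questions remain. We have not treated the stochastic sampler, which injects fresh noise into the cooled modes, or bounded $\Delta$ with $L\to\infty$. We do not know whether the logarithms are needed, or whether a training set of polynomial size suffices. It would also be useful to know whether natural images contain anything that acts like our erasers or coolers.

\appendix
\section{Appendix}

\subsection{The cooling semigroup}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
(a) Each $k_\rho$ has Fourier multiplier in $[0,1]$, so $\hat\psi\ge-\ell^{-9}$. As $\Gamma\tau=O(\ell^4)$, we have $|e^{-\Gamma\tau\hat\psi}-1|\le2\Gamma\tau|\hat\psi|$. By Plancherel's theorem, the kernel of $T_\tau-1$ has $\|\cdot\|$-norm $O(\ell^8)$. By Cauchy--Schwarz, its $\|\cdot\|_1$-norm on $B_{\ell^2}$ is $O(\ell^{10})$. Outside $B_{\ell^2}$, only terms of order $i\ge\ell^6/2$ in the exponential series contribute. Their total is at most $\sum_{i\ge\ell^6/2}(2\Gamma\tau)^i/i!$, which is negligible.

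(b) Let $K_1$ and $K_2$ denote convolution with $k_{\ell^{-4}}$ and $k_{\ell^{-10}}$. By the Poisson tail bound, $G$ differs negligibly from $G_\infty=\exp(\ell^2(K_1-1))$. Also
\begin{equation}\label{eq:GT}
T_\tau G_\infty=e^{-\ell^2}\exp\big((\ell^2-\Gamma\tau)K_1+\Gamma\tau\ell^{-9}K_2\big).
\end{equation}
At $\tau=\ell^2/\Gamma\le1$ this operator has norm at most $2e^{-\ell^2}$. By (a), $T_1G$ is negligible. Both $f$ and $\beta$ are images of bounded functions under $G$.

(c) Here $\Gamma\tau=o(1)$, so $\|T_\tau-1\|=o(1)$. The terms of order $i\ge\ell^2$ in the series for $T_\tau$ are negligible, and the others have range at most $2\ell^{-2}$. This gives the bounds for $\beta$ and $\psi$. It also gives $T_\tau f\ge a/3$ on $B_{0.4}$, and $|\epsilon T_\tau\chi|\le o(1)\one_{B_r}+\nu$. Since $\Gamma\tau\le\ell^2$, the operator \eqref{eq:GT} preserves positivity, so $T_\tau f\ge-\nu$ everywhere. The bounds for $f$ and $g$ follow.
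\end{proof}

\subsection{The initial noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(N1) concerns $L^{O(1)}$ Gaussian variables. Each violates its bound with probability at most $2e^{-\ell^2/2}$, so the failure probability is negligible.

For (N2), start at any site and choose $\lceil\ell^2\rceil$ sites along its row, with spacing about $3\ell^{11}$. At each chosen site $x$, compute $\overline U(x)$ at $\sigma=\ell^5$ with the noise outside $x+B_{\ell^{11}}$ set to zero. The resulting variables are independent. They are symmetric because the flow is odd. Except with probability $2^{1-\ell^2}$, one of them is nonnegative and one is nonpositive. On (N1) we have $\|W_0\|_\infty\le\ell\sqrt N$, so by \eqref{eq:LR} they differ negligibly from the true values. Moving by one pixel changes $\overline U$ by at most $\sigma/\Delta$. So $|\overline U|\le a\sigma/10$ somewhere between these two sites. A union bound over the starting site shows that (N2) fails with negligible probability.

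The field $X$ contains at least $L/\Delta$ independent standard Gaussians, so the first part of (N3) fails with negligible probability. For the second part, write $X(x)=\xi_x\cdot Z$. Here $Z$ is a standard Gaussian vector, and the $\xi_x$ are unit vectors with $\xi_x\cdot\xi_y\ge0$. The function
\[
F(Z)=\ell^{-2}\log\big(e^{\ell^2X_+}+e^{\ell^2X_-}\big)
\]
is convex and Lipschitz. Put $\zeta=1/(1+e^{\ell^2(X_--X_+)})$. Away from finitely many hyperplanes we have locally $X_+=\xi_x\cdot Z$ and $X_-=-\xi_y\cdot Z$ for fixed $x,y$. There
\[
\nabla^2F=\ell^2\zeta(1-\zeta)\,(\xi_x+\xi_y)\cdot(\xi_x+\xi_y)\ge2\ell^2\zeta(1-\zeta).
\]
The distributional Laplacian of a convex function is a nonnegative measure, so the hyperplanes can only add to this. Gaussian integration by parts gives
\[
2\ell^2\,\mathbb E[\zeta(1-\zeta)]\le\mathbb E[Z\cdot\nabla F]=\mathbb E[\zeta X_++(1-\zeta)X_-]\le\mathbb E\max_x|X(x)|\le3\sqrt\ell .
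\]
When $|X_+-X_-|\le\ell^{-2}$ we have $\zeta(1-\zeta)\ge1/6$. This event therefore has probability at most $9\ell^{-3/2}$. The total failure probability is less than $1/\ell$ for large $L$.
\end{proof}

\end{document}
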